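\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sa}{\mathcal{S}_{\alpha}}
\newcommand{\Pa}{\mathcal{P}_{\alpha}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[$L^p$-partial null controllability]
{$L^p$-partial null controllability of fractional differential inclusions: a sharp criterion in terms of the unforced linear system}
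\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a semilinear Caputo differential inclusion of order $0<\alpha<1$ with a nonlocal initial condition. The state and control spaces are reflexive and the control operator is bounded. The multivalued terms have convex values, sequentially weakly closed graphs and sublinear growth, measured in $L^r$ in time. Kumbhakar, Deeksha and Pandey steer such an inclusion to zero by assuming that the linear system can be steered to zero in the presence of every source term. We show that an assumption on the linear system without source is enough. If that system is null controllable with $L^{p_0}$ controls for all times in some interval, or in a single time when the generator has real spectrum, then the inclusion can be steered in every time to zero, and to every point of the domain of the generator, with $L^p$ controls whenever $1/p_0+1/r<1/p<\alpha$. For every finite $p_0$ the first inequality is optimal, including its strictness. We also show that the earlier assumption, made in one time, gives the conclusion in all times. No Schauder basis, uniform convexity or compactness is used.
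\end{abstract}

\maketitle

\section{Introduction}

Evolution equations with a Caputo derivative describe diffusion and relaxation in media with memory \cite{KST}. Discontinuous feedback laws turn them into differential inclusions, for whose general theory we refer to \cite{KOZ}. This paper is about steering to zero the solutions of
\begin{equation}\label{inc}
\begin{cases}
{}^{C}D^{\alpha}_{t}q(t)\in \A q(t)+F(t,q(t))+\B u(t), & t\in I=[0,\nu],\\
q(0)\in x_0+g(q).
\end{cases}
\end{equation}
Throughout, $0<\alpha<1$, the operator $\A$ generates a $C_0$-semigroup $\{T(t)\}_{t\ge0}$ on a Banach space $X$, and $\B$ is a bounded operator from a Banach space $U$ into $X$. The maps $F:I\times X\multimap X$ and $g:C(I,X)\multimap X$ are multivalued. Controls lie in $L^p(I,U)$ and selections of $F$ in $L^r(I,X)$, where $p,r>1/\alpha$. With $\xi_\alpha$ denoting the Wright probability density on $(0,\infty)$, put
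\begin{gather*}
\Sa(t)=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\qquad
\Pa(t)=\alpha t^{\alpha-1}\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\\
S_F(q)=\{f\in L^r(I,X): f(t)\in F(t,q(t))\text{ for a.a. }t\in I\}.
\end{gather*}

\begin{definition}
A \emph{mild solution} of \eqref{inc} is a function $q\in C(I,X)$ for which there are $w\in g(q)$ and $f\in S_F(q)$ with
\[
q(t)=\Sa(t)(x_0+w)+\int_0^t\Pa(t-\tau)\big(f(\tau)+\B u(\tau)\big)\,d\tau,\qquad t\in I.
\]
Problem \eqref{inc} is \emph{$L^p$-partially null controllable in time $\nu$} if for each $x_0\in X$ some $u\in L^p(I,U)$ admits a mild solution with $q(\nu)=0$.
\end{definition}

The word ``partially'' records that the state need not stay at zero after time $\nu$. L\"u and Zuazua \cite{LZ} showed that memory rules out that stronger property, even for the unforced linear system
\begin{equation}\label{lin}
{}^{C}D^{\alpha}_{t}q(t)=\A q(t)+\B u(t),\qquad q(0)=x_0.
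\end{equation}
Partial null controllability of \eqref{lin} is itself a real restriction on $(\A,\B)$. For the time-fractional heat equation with $L^\infty$ controls, Chorfi, Et-tahri and Maniar \cite{CEM} recently proved that it holds under full actuation and fails when an open set is left uncontrolled.

The abstract semilinear results known to us assume more than null controllability of \eqref{lin}. Some assume exact controllability, as in \cite{BOT,MPT} for $\alpha=1$ and \cite{ZVM} for $\alpha<1$. Others assume the following property, usually with $r=2$.
\begin{itemize}
\item[$(\mathbf U_{r,p})$] For every $f\in L^r(I,X)$, the system ${}^{C}D^{\alpha}_{t}q=\A q+f+\B u$ is $L^p$-partially null controllable in time $\nu$.
\end{itemize}
This is the approach of \cite{DM,KP} for $\alpha=1$ and of \cite{BHS} for fractional equations in Hilbert spaces. The closest result to ours is the main theorem of Kumbhakar, Deeksha and Pandey \cite{KDP}. We state it in the terminology of Subsection \ref{sub:hyp}, with the conventions that its proof uses (see Remark \ref{rem:compare}).

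\begin{theorem}[\cite{KDP}]\label{thm:KDP}
Let $X$ be reflexive with a monotone Schauder basis, $U$ uniformly convex and $\{T(t)\}_{t\ge0}$ bounded. Let $\alpha>1/2$ and $1/\alpha<p<\infty$, and let $(F,g)$ be $2$-admissible and sublinear. If $(\mathbf U_{2,p})$ holds in time $\nu$, then \eqref{inc} is $L^p$-partially null controllable in time $\nu$.
\end{theorem}

It is pointed out in \cite{KDP} that null controllability of \eqref{lin} does not automatically suffice. We prove that it does suffice if one accepts a loss of integrability of the control, and we determine that loss. Let $X$ and $U$ be reflexive, let $p,r\in(1/\alpha,\infty)$, and let $(F,g)$ be $r$-admissible and sublinear. Our main result, Theorem \ref{thm:main}, together with Proposition \ref{prop:example}, improves Theorem \ref{thm:KDP} as follows.
\begin{itemize}
\item[(1)] \emph{No hypothesis on a forced system is needed.} Suppose that \eqref{lin} is $L^{p_0}$-partially null controllable for all times in some interval. One time is enough if $\A$ has real spectrum. Then \eqref{inc} is $L^p$-partially null controllable in every time, provided that
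\begin{equation}\label{range}
\frac1p>\frac1{p_0}+\frac1r .
\end{equation}
\item[(2)] \emph{The range is sharp.} For each $p_0\in(1/\alpha,\infty)$ there is a system satisfying the assumption of (1) for which the conclusion is false whenever \eqref{range} fails. Moreover, for every pair $(\A,\B)$ with $\A$ unbounded, a single number $\delta$ attached to \eqref{lin} gives the threshold. The conclusion holds for all such $(F,g)$ if $1/p>\delta+1/r$, and fails for some $(F,g)$ if $1/p<\delta+1/r$.
\item[(3)] \emph{The conclusion is stronger.} Under the assumptions of (1), or if $(\mathbf U_{r,p})$ holds in just one time, the set of terminal states of \eqref{inc} is a linear space containing $D(\A)$. It does not depend on $\nu$, $x_0$, $F$ or $g$.
\item[(4)] \emph{The structural assumptions are weaker.} We need no basis, separability or uniform convexity, and the semigroup may grow exponentially. All orders $0<\alpha<1$ are covered, as is linear growth of $(F,g)$ at a sufficiently small rate.
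\end{itemize}
Statement (1) is false for $\alpha=1$ (Example \ref{ex:heat}). In that case the source term method of \cite{LTT} does pass from unforced to forced systems, but for sources that decay rapidly at the final time.

Section 2 collects preliminaries and the hypotheses. Section 3 proves an existence theorem with prescribed terminal state. Section 4 constructs the controls and proves the main result. Section 5 treats a diffusion problem which shows that \eqref{range} is optimal. Section 6 is an appendix with one deferred proof and three counterexamples.

\section{Preliminaries}

We write $D=D(\A)$ with the graph norm, $R(\mu)=(\mu-\A)^{-1}$, and $p'$ for the exponent conjugate to $p$. In the linear arguments the spaces are complex. The real case follows by complexifying and taking real parts of controls. Constants $C$ may depend on $\alpha$, $\A$, $\B$ and on the exponents and time horizons involved.

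\subsection{The fractional solution operators}
Fix $\theta\in(\pi/2,\pi)$ with $\alpha\theta<\pi/2$. For $\abs{\arg s}\le\theta$ we have $\re s^\alpha\ge\abs{s}^\alpha\cos\alpha\theta$. By the Hille--Yosida estimate there is therefore $\rho\ge1$ such that
\begin{equation}\label{res}
\norm{R(s^\alpha)}_{\Lc(X)}\le C\abs{s}^{-\alpha},\qquad \norm{R(s^\alpha)}_{\Lc(X,D)}\le C
\end{equation}
on $\Sigma=\{s:\abs{s}\ge\rho,\ \abs{\arg s}\le\theta\}$. Let $\mathcal C$ be the boundary of $\Sigma$, oriented upwards. The Laplace transforms of $\Sa$ and $\Pa$ are $s^{\alpha-1}R(s^\alpha)$ and $R(s^\alpha)$ (see \cite{Baj,ZJ}). Inversion gives, for $t>0$,
\begin{equation}\label{contour}
\Sa(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}s^{\alpha-1}R(s^\alpha)\,ds,\qquad
\Pa(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}R(s^\alpha)\,ds .
\end{equation}
Both are real analytic functions from $(0,\infty)$ into $\Lc(X,D)$. Treating the rays and the arc separately, we get
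\begin{equation}\label{basic}
\int_{\mathcal C}\abs{e^{st}}\abs{s}^b\abs{ds}\le C_b\,t^{-b-1}e^{2\rho t},\qquad b>-1,\ t>0 .
\end{equation}
Hence
\begin{gather}
\norm{\Pa(t)}_{\Lc(X)}\le Ct^{\alpha-1}e^{2\rho t},\qquad \norm{\Pa(t)}_{\Lc(X,D)}\le Ct^{-1}e^{2\rho t},\label{Pbound}\\
R(s^\alpha)=\int_0^\infty e^{-st}\Pa(t)\,dt\quad\text{in }\Lc(X),\qquad \re s>2\rho.\label{laplace}
\end{gather}
If $r>1/\alpha$, then $\Pa\in L^{r'}(I,\Lc(X))$. Thus $(Gf)(t)=\int_0^t\Pa(t-\tau)f(\tau)\,d\tau$ defines a bounded operator $G:L^r(I,X)\to C(I,X)$.

\subsection{Intermediate spaces}
For $\sigma\ge\rho$ set $J_\sigma=\sigma^\alpha R(\sigma^\alpha)$. These operators are uniformly bounded and tend strongly to $\Id$ as $\sigma\to\infty$. They satisfy
\begin{equation}\label{J}
\Id-J_\sigma=-\A R(\sigma^\alpha),\qquad \sigma\partial_\sigma J_\sigma=\alpha J_\sigma(\Id-J_\sigma).
\end{equation}
Let $Y_0=D$. For $0<\gamma<\alpha$ let $Y_\gamma$ be the Banach space of those $x\in X$ for which
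\[
\norm{x}_{Y_\gamma}=\norm{x}+\sup_{\sigma\ge\rho}\sigma^{\alpha-\gamma}\norm{x-J_\sigma x}<\infty .
\]
This is the real interpolation space $(X,D)_{1-\gamma/\alpha,\infty}$, see \cite{Haase}, but we use only the definition. The spaces $Y_\gamma$ increase with $\gamma$, the embeddings are continuous, and
\begin{equation}\label{Ybound}
\norm{x-J_\sigma x}\le C\sigma^{\gamma-\alpha}\norm{x}_{Y_\gamma},\qquad 0\le\gamma<\alpha .
\end{equation}

\begin{lemma}\label{lem:Y}
\begin{itemize}
\item[(i)] Let $1/\alpha<r<\infty$ and $f\in L^r(I,X)$. Then $\int_0^\nu\Pa(t)f(t)\,dt\in Y_{1/r}$, and $\int_{\nu_1}^\nu\Pa(t)f(t)\,dt\in D$ for $0<\nu_1<\nu$.
\item[(ii)] If $Y_{\gamma_1}\subset Y_{\gamma}$ for some $0<\gamma<\gamma_1<\alpha$, then $\A$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{Pbound} and \eqref{Ybound}, $\norm{(\Id-J_\sigma)\Pa(t)}\le C\min\{t^{\alpha-1},\sigma^{-\alpha}t^{-1}\}$ on $(0,\nu]$. The right side has $L^{r'}(0,\infty)$ norm $C\sigma^{1/r-\alpha}$, so H\"older's inequality gives the first claim. The second follows from \eqref{Pbound}.

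(ii) The closed graph theorem gives $\norm{x}_{Y_\gamma}\le C\norm{x}_{Y_{\gamma_1}}$. Splitting the supremum at $\sigma=L$ gives $\norm{x}_{Y_{\gamma_1}}\le C_L\norm{x}+L^{\gamma-\gamma_1}\norm{x}_{Y_\gamma}$. Taking $L$ large, we find $\norm{x}_{Y_\gamma}\le C\norm{x}$ on $D$. By density, $\norm{\Id-J_\sigma}\le C\sigma^{\gamma-\alpha}<1$ for large $\sigma$. Then $J_\sigma$ is onto, so $D=X$.
\end{proof}

\subsection{Partial null controllability of the linear system}
It is convenient to reverse time and write $v(t)=u(\nu-t)$. For $1/\alpha<p\le\infty$ define
\[
\W_\nu v=\int_0^\nu\Pa(t)\B v(t)\,dt,\qquad \Rc_p(\nu)=\W_\nu\big(L^p([0,\nu],U)\big).
\]
Extension by zero shows that $\Rc_p(\nu)$ increases with $\nu$. System \eqref{lin} is $L^p$-partially null controllable in time $\nu$ exactly when $\Sa(\nu)X\subset\Rc_p(\nu)$. Property $(\mathbf U_{r,p})$ in time $\nu$ says that, in addition, $\int_0^\nu\Pa(t)f(t)\,dt\in\Rc_p(\nu)$ for all $f\in L^r(I,X)$.

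Such inclusions come with estimates. The next lemma is the closed graph theorem applied to the induced map $E_1\to E_2/\ker L_2$.

\begin{lemma}\label{lem:open}
Let $E_1,E_2$ be Banach spaces and $L_i\in\Lc(E_i,X)$, with $L_1E_1\subset L_2E_2$. There is $C$ such that for each $e_1\in E_1$ some $e_2\in E_2$ satisfies $L_2e_2=L_1e_1$ and $\norm{e_2}\le C\norm{e_1}$.
\end{lemma}

Let $E_{\alpha,\beta}(z)=\sum_{n\ge0}z^n/\Gamma(\alpha n+\beta)$ and $E_\alpha=E_{\alpha,1}$ be the Mittag-Leffler functions.

\begin{definition}
A nonempty set $\mathcal N\subset(0,\infty)$ is \emph{nonresonant} if for every $z$ in the spectrum of $\A$ there is $\nu\in\mathcal N$ with $E_\alpha(\nu^\alpha z)\ne0$.
\end{definition}

Since $E_\alpha$ is entire and $E_\alpha(0)=1$, every interval of positive length is nonresonant. Since $E_\alpha>0$ on $\mathbb R$, every singleton is nonresonant if the spectrum is real. If the spectrum is countable, all but countably many singletons are nonresonant.

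\begin{lemma}\label{lem:range}
Every nonresonant set contains finitely many times $\nu_1,\dots,\nu_k$ such that $D=\Sa(\nu_1)X+\dots+\Sa(\nu_k)X$.
\end{lemma}

The proof is in the Appendix. For elliptic operators, the identity $\Sa(\nu)X=D$ is known from the backward problem \cite{SY,FLY}. Exceptional times of a similar kind appear in \cite{FY} for $1<\alpha<2$.

\begin{definition}
The \emph{controllability index} $\delta$ of \eqref{lin} is the infimum of $1/p_0$ over all $p_0\in(1/\alpha,\infty]$ such that \eqref{lin} is $L^{p_0}$-partially null controllable in every time. If there is no such $p_0$, then $\delta=\infty$.
\end{definition}

Proposition \ref{prop:index}(i) will show that $\delta$ can be computed on any one nonresonant set of times.

\subsection{Hypotheses}\label{sub:hyp}
Let $1/\alpha<r<\infty$. We call the pair $(F,g)$ \emph{$r$-admissible} on $I$ if it has the following properties.
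\begin{itemize}
\item[\textbf{(F1)}] Each set $F(t,y)$ is nonempty and convex.
\item[\textbf{(F2)}] For each $N\in\mathbb N$ there is $\eta_N\in L^r(I)$ such that, for a.a. $t$, we have $\norm{z}\le\eta_N(t)$ whenever $z\in F(t,y)$ and $\norm{y}\le N$.
\item[\textbf{(F3)}] For each $y\in X$, some selection of $F(\cdot,y)$ is strongly measurable.
\item[\textbf{(F4)}] For a.a. $t$, the graph of $F(t,\cdot)$ is sequentially weakly closed in $X\times X$.
\item[\textbf{(g1)}] Each set $g(q)$ is nonempty and convex, and for each $N\in\mathbb N$ the number $g_N=\sup\{\norm{w}:w\in g(q),\ \norm{q}_{C(I,X)}\le N\}$ is finite.
\item[\textbf{(g2)}] The graph of $g$ is sequentially weakly closed in $C(I,X)\times X$.
\end{itemize}
The \emph{growth rate} of the pair, for the given bounds $\eta_N$, is
\[
\Lambda(F,g)=\liminf_{N\to\infty}\frac{\norm{\eta_N}_{L^r}+g_N}{N}.
\]
The pair is \emph{sublinear} if $\Lambda(F,g)=0$.

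\begin{remark}\label{rem:compare}
In \cite{KDP} the map $F(t,\cdot)$ is weakly upper semicontinuous with closed convex values. This implies (F4), by separation with a closed half-space. The proof there uses selections bounded in $L^2$, so it needs $\alpha>1/2$ and $\eta_N\in L^2$. It aims at a solution with $q(0)\in x_0+g(q)$, as we do.

The growth condition printed in \cite{KDP} is
\begin{equation}\label{printed}
\liminf_{N\to\infty}\frac1N\int_0^\nu(\nu-t)^{\alpha-1}\eta_N(t)\,dt=0 .
\end{equation}
Step (i) of the proof uses instead the corresponding condition on the Lebesgue norm of $\eta_N$. We have adopted the latter, also in Theorem \ref{thm:KDP}, because \eqref{printed} alone is not sufficient (Example \ref{ex:growth}).
\end{remark}

\subsection{The selection map}
The next lemma is a standard part of the weak topology method (compare \cite{BOT,KP}). We include the proof to show that separability plays no role.

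\begin{lemma}\label{lem:sel}
Let $X$ be reflexive, let (F1)--(F4) hold, and let $q\in C(I,X)$.
\begin{itemize}
\item[(i)] Let $q_n:I\to X$ be uniformly bounded, with $q_n(t)\rightharpoonup q(t)$ for each $t$. If $f_n(t)\in F(t,q_n(t))$ a.e. and $f_n\rightharpoonup f$ in $L^r(I,X)$, then $f\in S_F(q)$.
\item[(ii)] The set $S_F(q)$ is nonempty and convex.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Mazur's lemma, suitable convex combinations of the tails of $(f_n)$ converge to $f$ almost everywhere. So for $t$ outside one null set,
\[
\re\langle x^*,f(t)\rangle\le\limsup_n\re\langle x^*,f_n(t)\rangle\qquad\text{for all }x^*\in X^*.
\]
By (F2) and reflexivity, the upper limit is attained along a weakly convergent subsequence of $(f_n(t))$. By (F4), its limit lies in $F(t,q(t))$. This set is convex, and it is closed by (F4). The Hahn--Banach theorem now gives $f(t)\in F(t,q(t))$.

(ii) Convexity follows from (F1). Choose step functions $q_n\to q$ uniformly. By (F3) there are strongly measurable selections $f_n$ of $F(\cdot,q_n(\cdot))$. By (F2) they are bounded in the reflexive space $L^r(I,X)$. Apply (i) to a weakly convergent subsequence.
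\end{proof}

\begin{theorem}[Kakutani--Fan--Glicksberg, see \cite{Gl}]\label{thm:KFG}
Let $Q$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every multimap $Q\multimap Q$ with closed graph and nonempty convex values has a fixed point.
\end{theorem}

\section{Existence result}

In \cite{KDP,MPT} the control of minimal norm is selected. It depends nonlinearly on the data, and the problem is approximated in finite-dimensional subspaces. We keep instead the convex set of all suitably bounded controls that reach the target, a device familiar from semilinear heat equations (see \cite{FCZ}). The nonlocal value, the selection and the control are then found together.

\begin{theorem}\label{thm:exist}
Let $X,U$ be reflexive and $p,r\in(1/\alpha,\infty)$. Let $\mathcal K\subset L^p(I,U)$ be closed, bounded and convex, with $0\in\mathcal K$. Assume that for all $x\in X$ and $f\in L^r(I,X)$ there is $v$ with
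\begin{equation}\label{K}
v\in(\norm{x}+\norm{f}_{L^r})\,\mathcal K,\qquad \Sa(\nu)x+(Gf)(\nu)+\W_\nu v=0 .
\end{equation}
Then there is $\Lambda_0>0$ with the following property. Let $(F,g)$ be $r$-admissible with $\Lambda(F,g)<\Lambda_0$, and let $x_0\in X$ and $v_1\in L^p(I,U)$. For some $c>0$ and $v\in c\mathcal K$, problem \eqref{inc} with $u(t)=(v_1+v)(\nu-t)$ has a mild solution with $q(\nu)=\W_\nu v_1$.
\end{theorem}

\begin{proof}
\textbf{\textit{Step-(i): an invariant set.}} The space $E=X\times L^r(I,X)\times L^p(I,U)$ is reflexive. For $e=(w,f,v)\in E$ put
\[
q_e=\Sa(\cdot)(x_0+w)+Gf+G\big[\B(v_1+v)(\nu-\cdot)\big].
\]
The map $e\mapsto q_e$ is affine and continuous into $C(I,X)$, hence weakly continuous. Let $c_N=1+\norm{x_0}+g_N+\norm{\eta_N}_{L^r}$. Let $Q_N$ consist of all $(w,f,v)\in E$ with
\begin{gather*}
\norm{w}\le g_N,\qquad \norm{f}_{L^r}\le\norm{\eta_N}_{L^r},\qquad v\in c_N\mathcal K,\\
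\Sa(\nu)(x_0+w)+(Gf)(\nu)+\W_\nu v=0 .
\end{gather*}
This set is closed, bounded and convex, so it is weakly compact. By \eqref{K}, every pair $(w,f)$ obeying the first two bounds can be completed to a point of $Q_N$.

For $e\in Q_N$ we have $q_e(\nu)=\W_\nu v_1$ and $\norm{q_e}_{C(I,X)}\le C_1(c_N+\norm{v_1}_{L^p})$. Here $C_1$ is independent of $N,F,g,x_0,v_1$. Put $\Lambda_0=1/C_1$. If $\Lambda(F,g)<\Lambda_0$, we can fix $N$ such that $\norm{q_e}_{C(I,X)}\le N$ on $Q=Q_N$.

\textbf{\textit{Step-(ii): the fixed point.}} For $e\in Q$ define
\[
\Psi(e)=\{(\tilde w,\tilde f,\tilde v)\in Q:\ \tilde w\in g(q_e),\ \tilde f\in S_F(q_e)\}.
\]
This set is convex. It is nonempty by (g1), (F2), Lemma \ref{lem:sel}(ii) and Step-(i). By (g2) and Lemma \ref{lem:sel}(i), the graph of $\Psi$ is sequentially weakly closed in $Q\times Q$. It is therefore weakly compact, by the Eberlein--\v Smulian theorem. Theorem \ref{thm:KFG} gives $e\in\Psi(e)$, and $q_e$ is the required solution.
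\end{proof}

\section{Partial null controllability}

We first construct controls for the linear system. We then use them to relate the unforced and forced systems, and finally prove the main result. In the first two subsections $X$ and $U$ are arbitrary Banach spaces.

\subsection{Construction of the control}
For $0\le\kappa<\alpha$, let $\V_\kappa(\nu)$ be the Banach space of continuous functions $v:(0,\nu]\to U$ with finite norm $\sup_t t^\kappa\norm{v(t)}$. By \eqref{Pbound}, $\W_\nu$ is bounded from $\V_\kappa(\nu)$ into $X$. Also, $\V_\kappa(\nu)\subset L^p([0,\nu],U)$ if $\kappa<1/p$.

In this subsection we fix $\nu_0,\nu>0$ and $p_0\in(1/\alpha,\infty]$. The following theorem is the core of the paper. It exchanges smoothness of the target for integrability of the control, in either direction.

\begin{theorem}\label{thm:linear}
Assume that $Y_{\gamma_0}\subset\Rc_{p_0}(\nu_0)$ for some $\gamma_0\in[0,\alpha)$. If $\gamma,\kappa\in[0,\alpha)$ and
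\[
\kappa>\kappa_0:=\frac1{p_0}+\gamma-\gamma_0,
\]
then $Y_\gamma\subset\W_\nu\V_\kappa(\nu)$.
\end{theorem}

We need two lemmas. The first says that the part of a reachable state at frequency $\sigma^\alpha$ is reached, up to a small error in $D$, by a control concentrated on a time interval of length little more than $1/\sigma$. No commutation between $\A$ and $\B$ is available, so the new control is obtained from the old one through scalar kernels in time.

\begin{lemma}\label{lem:high}
Let $0<\varepsilon<1$, let $m\in\mathbb N$ satisfy $\varepsilon\alpha m\ge2$, and put $\varphi(\zeta)=\zeta^m(1-\zeta)^m$. There are $\sigma_*\ge2\rho$ and $C$ such that, for all $\sigma\ge\sigma_*$ and $h\in L^{p_0}([0,\nu_0],U)$, some $v\in C([0,\nu],U)$ satisfies
\begin{gather}
\norm{v(t)}\le C\sigma^{1/p_0+\varepsilon}\exp(-\sigma^{1-\varepsilon}t)\norm{h}_{L^{p_0}},\label{high1}\\
\norm{\varphi(J_\sigma)\W_{\nu_0}h-\W_\nu v}_D\le C\sigma^{-1}\norm{h}_{L^{p_0}}.\label{high2}
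\end{gather}
\end{lemma}

\begin{proof}
We may assume $\norm{h}_{L^{p_0}}=1$. Put $a=\sigma^{1-\varepsilon}$, and choose $\sigma_*$ so that $\max\{4\rho,1/\nu_0\}\le a\le\sigma/2$ for $\sigma\ge\sigma_*$. No constant below depends on $\sigma$ or $h$.

\textbf{\textit{Step-(i): a splitting.}} Let $j(s)=\sigma^\alpha/(\sigma^\alpha-s^\alpha)$. The function $\abs{1-\zeta^\alpha}/(1+\abs{\zeta}^\alpha)$ has no zero on $\{\abs{\arg\zeta}\le\theta,\ \re\zeta\le1/2\}$ and tends to $1$ at $0$ and at infinity. It is therefore bounded below there. Taking $\zeta=s/\sigma$, we get for $s\in\Sigma$ with $\re s\le\sigma/2$
\begin{equation}\label{j}
\abs{j(s)}\le C\min\{1,(\sigma/\abs{s})^\alpha\},\qquad \abs{1-j(s)}\le C\min\{1,(\abs{s}/\sigma)^\alpha\}.
\end{equation}
The resolvent identity reads
\begin{equation}\label{resid}
J_\sigma R(s^\alpha)=j(s)\big(R(s^\alpha)-R(\sigma^\alpha)\big),
\end{equation}
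that is, $(J_\sigma-j(s))R(s^\alpha)=-\sigma^{-\alpha}j(s)J_\sigma$. Dividing $\varphi(\zeta)-\varphi(j)$ by $\zeta-j$, we deduce
\[
\varphi(J_\sigma)R(s^\alpha)=\varphi(j(s))R(s^\alpha)+\sigma^{-\alpha}\sum_{k=1}^{2m}b_k(j(s))J_\sigma^k ,
\]
where the polynomials $b_k$ depend only on $m$ and satisfy $b_k(0)=0$. By \eqref{contour},
\begin{equation}\label{split}
\varphi(J_\sigma)\Pa(\tau)=\mathcal Q(\tau)+\sum_{k=1}^{2m}c_k(\tau)J_\sigma^k,
\end{equation}
where
\[
\mathcal Q(\tau)=\frac1{2\pi i}\int_{\mathcal C}e^{s\tau}\varphi(j(s))R(s^\alpha)\,ds,\qquad
c_k(\tau)=\frac{\sigma^{-\alpha}}{2\pi i}\int_{\mathcal C}e^{s\tau}b_k(j(s))\,ds .
\]
We apply \eqref{split} to $\B h(\tau)$, integrate over $(0,\nu_0)$, and treat the resulting terms in turn.

\textbf{\textit{Step-(ii): the finite sum.}} By \eqref{j}, on $\mathcal C$ we have
\[
\abs{b_k(j(s))}\le C(\sigma/\abs{s})^\alpha,\qquad \abs{b_k(j(s))-b_k(1)}\le C(\abs{s}/\sigma)^\alpha .
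\]
Since $\int_{\mathcal C}e^{s\tau}ds=0$, estimate \eqref{basic} with $b=\mp\alpha$ gives
\[
\abs{c_k(\tau)}\le C\sigma^{1-\alpha}\min\{(\sigma\tau)^{\alpha-1},(\sigma\tau)^{-1-\alpha}\},\qquad0<\tau\le\nu_0.
\]
As $p_0>1/\alpha$, it follows that $\norm{c_k}_{L^{p_0'}(0,\nu_0)}\le C\sigma^{1/p_0-\alpha}$. The vectors $h_k=\int_0^{\nu_0}c_k(\tau)h(\tau)\,d\tau\in U$ obey the same bound.

Next, there are polynomials $\pi_k$, independent of $\sigma$, such that
\[
J_\sigma^k=\sigma^\alpha\int_0^\infty\pi_k(\sigma t)e^{-\sigma t}\Pa(t)\,dt .
\]
For $k=1$ this is \eqref{laplace}. The induction step follows from $J_\sigma^{k+1}=J_\sigma^k-(\alpha k)^{-1}\sigma\partial_\sigma J_\sigma^k$, a consequence of \eqref{J}. Put $v^{(1)}(t)=\sigma^\alpha e^{-\sigma t}\sum_k\pi_k(\sigma t)h_k$. Then
\[
\sum_{k=1}^{2m}J_\sigma^k\B h_k=\int_0^\infty\Pa(t)\B v^{(1)}(t)\,dt,\qquad \norm{v^{(1)}(t)}\le C\sigma^{1/p_0}e^{-\sigma t/2}.
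\]

\textbf{\textit{Step-(iii): $\mathcal Q(\tau)$ for $1/a\le\tau\le\nu_0$.}} By \eqref{j}, $\abs{\varphi(j(s))}\le C(\abs{s}/\sigma)^{\alpha m}$ on $\mathcal C$. Hence \eqref{res} and \eqref{basic} give
\[
\norm{\mathcal Q(\tau)}_{\Lc(X,D)}\le C\sigma^{-\alpha m}\tau^{-1-\alpha m}\le Ca\,\sigma^{-\varepsilon\alpha m}\le C\sigma^{-1}.
\]

\textbf{\textit{Step-(iv): $\mathcal Q(\tau)$ for $0<\tau<1/a$.}} Since $\alpha m\ge2$, \eqref{j} gives $\abs{\varphi(j(s))}\le C\min\{1,(\sigma/\abs{s})^2\}$ for $s\in\Sigma$ with $\re s\le a$. The pole $s=\sigma$ lies outside this region. By Cauchy's theorem we may therefore replace $\mathcal C$ by the line $\re s=a$ in the definition of $\mathcal Q(\tau)$. On that line we insert \eqref{laplace}. All integrals converge absolutely, and Fubini's theorem gives
\[
\int_0^{1/a}\mathcal Q(\tau)\B h(\tau)\,d\tau=\int_0^\infty\Pa(t)\B v^{(2)}(t)\,dt
\]
with the continuous function
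\[
v^{(2)}(t)=\frac1{2\pi i}\int_{\re s=a}e^{-st}\varphi(j(s))\Big(\int_0^{1/a}e^{s\tau}h(\tau)\,d\tau\Big)ds .
\]
The inner integral has norm at most $Ca^{1/p_0-1}$, and $\int_{\re s=a}\abs{\varphi(j(s))}\abs{ds}\le C\sigma$. Hence
\[
\norm{v^{(2)}(t)}\le C\sigma a^{1/p_0-1}e^{-at}\le C\sigma^{1/p_0+\varepsilon}e^{-at}.
\]

\textbf{\textit{Step-(v): truncation.}} The function $v=v^{(1)}+v^{(2)}$ satisfies \eqref{high1} for all $t\ge0$, and
\[
\varphi(J_\sigma)\W_{\nu_0}h-\W_\nu v=\int_{1/a}^{\nu_0}\mathcal Q(\tau)\B h(\tau)\,d\tau-\int_\nu^\infty\Pa(t)\B v(t)\,dt .
\]
By Step-(iii), the first integral has norm at most $C\sigma^{-1}$ in $D$. By \eqref{Pbound} and $a\ge4\rho$, the second has norm at most $C\sigma^2e^{-a\nu/2}\le C\sigma^{-1}$ in $D$. This proves \eqref{high2}.
\end{proof}

The second lemma handles the low frequencies, where the size of the constant does not matter.

\begin{lemma}\label{lem:low}
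Fix $\sigma\ge2\rho$ and $\varepsilon_1>0$. There is $C$ such that for each $h\in L^{p_0}([0,\nu_0],U)$ some $v\in C([0,\nu],U)$ satisfies
\[
\sup_t\norm{v(t)}\le C\norm{h}_{L^{p_0}},\qquad \norm{J_\sigma\W_{\nu_0}h-\W_\nu v}_D\le\varepsilon_1\norm{h}_{L^{p_0}}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal M_0$ be the linear space of those operators $\int_0^\nu\phi(t)\Pa(t)\,dt$, with $\phi\in C([0,\nu],\mathbb C)$, that belong to $\Lc(X,D)$. Let $\mathcal M$ be its closure in $\Lc(X,D)$.

Concentrating $\phi$ near a point shows that $\Pa(\tau)\in\mathcal M$ for $0<\tau<\nu$. The image of $\Pa$ in $\Lc(X,D)/\mathcal M$ is real analytic, so $\Pa(\tau)\in\mathcal M$ for all $\tau>0$.

For $\re s>2\rho$, split the integral \eqref{laplace} at $t=\nu$. The part over $(\nu,\infty)$ converges in $\Lc(X,D)$ and lies in $\mathcal M$. The other part is then a difference of elements of $\Lc(X,D)$, so it lies in $\mathcal M_0$. Thus $R(s^\alpha)\in\mathcal M$ for $\re s>2\rho$. By analytic continuation and continuity, this holds for all $s\in\Sigma$. Now \eqref{resid} and \eqref{contour} show that $J_\sigma\Pa(\tau)\in\mathcal M$ for all $\tau>0$.

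The function $\tau\mapsto J_\sigma\Pa(\tau)$ is continuous from $(0,\nu_0]$ into $\mathcal M$, with norm at most $C\tau^{\alpha-1}$. So it belongs to $L^{p_0'}([0,\nu_0],\mathcal M)$, where $p_0'<\infty$. Approximate it in that space, within $\varepsilon_1/(1+\norm{\B})$, by a simple function $\sum_{i=1}^n\mathbf 1_{Z_i}K_i$ with $K_i=\int_0^\nu\phi_i(t)\Pa(t)\,dt\in\mathcal M_0$. By H\"older's inequality,
\[
v(t)=\sum_{i=1}^n\phi_i(t)\int_{Z_i}h(\tau)\,d\tau
\]
has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Choose $\varepsilon\in(0,1)$ with $\kappa_0+\varepsilon<\kappa(1-\varepsilon)$, and take $m,\varphi,\sigma_*$ as in Lemma \ref{lem:high}. Let $\norm{x}_{Y_\gamma}\le1$.

\textbf{\textit{Step-(i): decomposition of the target.}} We use a dyadic reproducing formula of the kind that is standard for sectorial operators \cite{Haase}. Let $\psi(\zeta)=c\int_0^\zeta\varphi$, with $c$ chosen so that $\psi(1)=1$. Put $H_\sigma=J_\sigma(\Id-J_\sigma)$, so that $\varphi(J_\sigma)=H_\sigma^m$. By \eqref{J}, $\sigma\partial_\sigma\psi(J_\sigma)=c\alpha H_\sigma^{m+1}$. For $\sigma\le\tau\le2\sigma$ we have $H_\tau=H_\sigma L_{\sigma,\tau}$, where
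\[
L_{\sigma,\tau}=(\tau/\sigma)^\alpha\big[\Id+(\sigma^\alpha-\tau^\alpha)R(\tau^\alpha)\big]^2 .
\]
These operators are uniformly bounded and commute with $\A$. Consequently
\[
\psi(J_{2\sigma})x-\psi(J_\sigma)x=\varphi(J_\sigma)y_\sigma,\qquad y_\sigma=c\alpha\int_\sigma^{2\sigma}L_{\sigma,\tau}^mH_\tau x\,\frac{d\tau}\tau .
\]
By \eqref{Ybound} and $\norm{\A J_\tau}\le C\tau^\alpha$, we have $\norm{y_\sigma}\le C\sigma^{\gamma-\alpha}$ and $\norm{y_\sigma}_D\le C\sigma^\gamma$. Hence $\norm{y_\sigma-J_\tau y_\sigma}\le C\sigma^\gamma\min\{\sigma^{-\alpha},\tau^{-\alpha}\}$ for all $\tau\ge\rho$. These bounds give
\begin{equation}\label{ysigma}
\norm{y_\sigma}_{Y_{\gamma_0}}\le C\sigma^{\gamma-\gamma_0}.
\end{equation}
Let $\sigma_n=2^n\sigma_0$, where $\sigma_0\ge\sigma_*$ will be fixed below. Since $\psi(J_\sigma)x\to x$,
\begin{equation}\label{decomp}
x=\psi(J_{\sigma_0})x+\sum_{n\ge0}\varphi(J_{\sigma_n})y_{\sigma_n}\qquad\text{in }X.
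\end{equation}

\textbf{\textit{Step-(ii): the series.}} By the hypothesis, Lemma \ref{lem:open} and \eqref{ysigma}, we can write $y_{\sigma_n}=\W_{\nu_0}h_n$ with $\norm{h_n}_{L^{p_0}}\le C\sigma_n^{\gamma-\gamma_0}$. Let $v_n$ be the control given by Lemma \ref{lem:high} for $\sigma_n$ and $h_n$. Since $e^{-z}\le z^{-\kappa}$ for $z>0$, \eqref{high1} gives
\[
\norm{v_n}_{\V_\kappa(\nu)}\le C\sigma_n^{\kappa_0+\varepsilon-\kappa(1-\varepsilon)}.
\]
The exponent is negative, so $\sum_nv_n$ converges in $\V_\kappa(\nu)$, with a bound independent of $x$. By \eqref{high2} and the embedding $D\subset Y_\gamma$,
\[
\sum_{n\ge0}\norm{\varphi(J_{\sigma_n})y_{\sigma_n}-\W_\nu v_n}_{Y_\gamma}\le C\sum_{n\ge0}\sigma_n^{\gamma-\gamma_0-1}\le C\sigma_0^{\alpha-1}.
\]
The last constant is independent of $\sigma_0$ and $x$. Fix $\sigma_0$ so that the right side is at most $1/4$.

\textbf{\textit{Step-(iii): the first term.}} The polynomial $\psi$ is divisible by $\zeta^2$. Thus $\psi(J_{\sigma_0})x=J_{\sigma_0}y$ with $\norm{y}_D\le C$. Since $D\subset Y_{\gamma_0}$, we have $y=\W_{\nu_0}h$ with $\norm{h}_{L^{p_0}}\le C$. Lemma \ref{lem:low}, with $\varepsilon_1$ small and independent of $x$, gives $v_*$ with
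\[
\norm{v_*}_{\V_\kappa(\nu)}\le C,\qquad \norm{\psi(J_{\sigma_0})x-\W_\nu v_*}_{Y_\gamma}\le1/4 .
\]

\textbf{\textit{Step-(iv): iteration.}} Put $v=v_*+\sum_nv_n$. By \eqref{decomp} and homogeneity, every $x\in Y_\gamma$ can be written as
\[
x=\W_\nu v+\tilde x,\qquad \norm{v}_{\V_\kappa(\nu)}\le C\norm{x}_{Y_\gamma},\qquad \norm{\tilde x}_{Y_\gamma}\le\tfrac12\norm{x}_{Y_\gamma}.
\]
Apply this to $\tilde x$, and so on. The resulting controls are summable in $\V_\kappa(\nu)$, and $\W_\nu$ maps their sum to $x$.
\end{proof}

\subsection{Idea of the proof and removal of the source hypothesis}
Because $\alpha<1$, the free evolution smooths only as far as $D$. By Lemma \ref{lem:range}, null controllability of \eqref{lin} on a nonresonant set of times therefore makes all of $D$ reachable. A source in $L^r$ displaces the terminal state by an element of the larger space $Y_{1/r}$. Theorem \ref{thm:linear} passes from $D$ to $Y_{1/r}$, at the price of an increase of just over $1/r$ in $1/p$. Used in the opposite direction, it shows that this price must be paid when $\A$ is unbounded.

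\begin{proposition}\label{prop:index}
Let $p,r\in(1/\alpha,\infty)$ and $p_0\in(1/\alpha,\infty]$.
\begin{itemize}
\item[(i)] If \eqref{lin} is $L^{p_0}$-partially null controllable in each time of a nonresonant set, then $\delta\le1/p_0$.
\item[(ii)] If $\gamma\ge0$ and $\delta+\gamma<\kappa<\alpha$, then $Y_\gamma\subset\W_\nu\V_\kappa(\nu)$ for every $\nu>0$.
\item[(iii)] If $(\mathbf U_{r,p})$ holds in some time, then $\delta\le\max\{0,1/p-1/r\}$. If in addition $\A$ is unbounded, then $\delta+1/r\le1/p$.
\item[(iv)] If $(\mathbf U_{r,p})$ holds in some time, then it holds in every time, and $\Rc_p(\nu)$ contains $D$ and is independent of $\nu$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{lem:range}, $D\subset\Rc_{p_0}(\nu_0)$ with $\nu_0=\max_i\nu_i$. Let $1/p_0<\kappa<1/p_1<\alpha$. Theorem \ref{thm:linear} with $\gamma=\gamma_0=0$ gives $\Sa(\nu)X\subset D\subset\Rc_{p_1}(\nu)$ for every $\nu$. So $\delta\le1/p_1$. Now let $1/p_1$ decrease to $1/p_0$.

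(ii) Choose $p_0$ as in the definition of $\delta$, with $1/p_0<\kappa-\gamma$. The set $(0,\infty)$ is nonresonant, so $D\subset\Rc_{p_0}(\nu_0)$ for some $\nu_0$. Apply Theorem \ref{thm:linear} with $\gamma_0=0$.

(iii) Let $(\mathbf U_{r,p})$ hold in time $\nu_0$, and let $0<\gamma_1<1/r$. For $x\in D$, the bounded function $f(t)=t^{1-\alpha}x/\Gamma(2-\alpha)-t\A x$ satisfies $(Gf)(t)=tx$, as one sees from Laplace transforms. Hence the system with control space $X$ and control operator $\Id$ satisfies the hypothesis of Theorem \ref{thm:linear} with $p_0=\infty$ and $\gamma_0=0$. Apply that theorem with $\gamma=\gamma_1$ and $\gamma_1<\kappa<1/r$. It shows that each element of $Y_{\gamma_1}$ equals $\int_0^{\nu_0}\Pa(t)f(t)\,dt$ for some $f\in L^r$. By $(\mathbf U_{r,p})$,
\begin{equation}\label{YR}
Y_{\gamma_1}\subset\Rc_p(\nu_0).
\end{equation}
Now apply Theorem \ref{thm:linear} to $(\A,\B)$, with $p_0=p$, $\gamma_0=\gamma_1$ and $\gamma=0$. It gives $D\subset\W_\nu\V_\kappa(\nu)$ for all $\nu$, whenever $\max\{0,1/p-\gamma_1\}<\kappa<\alpha$. As in (i), it follows that $\delta\le\max\{0,1/p-\gamma_1\}$. Letting $\gamma_1$ increase to $1/r$ proves the first claim.

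If $1/p<1/r$, take $\gamma_1\in(1/p,1/r)$. Then \eqref{YR} and Lemma \ref{lem:Y}(i) give $Y_{\gamma_1}\subset Y_{1/p}$, so $\A$ is bounded by Lemma \ref{lem:Y}(ii). For unbounded $\A$ we thus have $1/p\ge1/r$, and the second claim follows.

(iv) Let $(\mathbf U_{r,p})$ hold in time $\nu_0$. By (iii), $\delta<1/p$. By (ii) with $\gamma=0$, we get $D\subset\Rc_p(\nu)$ for every $\nu$. For $\nu_1<\nu$, Lemma \ref{lem:Y}(i) gives $\Rc_p(\nu)\subset\Rc_p(\nu_1)+D=\Rc_p(\nu_1)$. So all these spaces coincide.

Finally, let $f\in L^r([0,\nu],X)$ and split $\int_0^\nu\Pa(t)f(t)\,dt$ at $\min\{\nu,\nu_0\}$. The first part lies in $\Rc_p(\nu_0)$ and the second in $D$. Since also $\Sa(\nu)X\subset D$, property $(\mathbf U_{r,p})$ holds in time $\nu$.
\end{proof}

For $\alpha=1$, time independence of the reachable space is classical when the system is null controllable in all times \cite{Sei}. In (iv) the assumption concerns one time only.

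\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $X$ and $U$ be reflexive, let $\A$ generate a $C_0$-semigroup on $X$, and let $\B\in\Lc(U,X)$. Let $0<\alpha<1$ and $p,r\in(1/\alpha,\infty)$. Consider the following statements.
\begin{itemize}
\item[(a)] For some $p_0\in(1/\alpha,\infty]$ with $1/p_0+1/r<1/p$, the unforced system \eqref{lin} is $L^{p_0}$-partially null controllable in each time of a nonresonant set.
\item[(b)] $\delta+1/r<1/p$.
\item[(c)] $(\mathbf U_{r,p})$ holds in some time.
\item[(d)] The space $\Rc_p=\Rc_p(\nu)$ is independent of $\nu$ and contains $D(\A)$. For each $\nu>0$ there is $\Lambda_0>0$ such that, for every $r$-admissible pair $(F,g)$ on $[0,\nu]$ with $\Lambda(F,g)<\Lambda_0$ and every $x_0\in X$,
\[
\{q(\nu): q\text{ is a mild solution of \eqref{inc} for some }u\in L^p(I,U)\}=\Rc_p .
\]
In particular, \eqref{inc} is $L^p$-partially null controllable in time $\nu$.
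\item[(e)] For some $\nu>0$, problem \eqref{inc} is $L^p$-partially null controllable in time $\nu$ for every sublinear $r$-admissible pair $(F,g)$.
\end{itemize}
Then
\[
\mathrm{(a)}\iff\mathrm{(b)}\implies\mathrm{(c)}\iff\mathrm{(d)}\iff\mathrm{(e)}.
\]
If $\A$ is unbounded, then \textup{(e)} implies $\delta+1/r\le1/p$.

Moreover, let $\delta+1/r<\kappa<1/p$. Then $\Lambda_0$ in \textup{(d)} can be chosen, depending on $\kappa$, so that each target in $Y_{1/r}$, in particular $0$, is reached by a control for which $(\nu-t)^\kappa\norm{u(t)}$ is essentially bounded.
\end{theorem}

\begin{proof}
\textbf{\textit{Step-(i):}} (a)$\iff$(b). Proposition \ref{prop:index}(i) shows that (a) implies (b). The converse follows from the definition of $\delta$, with the nonresonant set $(0,\infty)$.

\textbf{\textit{Step-(ii):}} (b)$\implies$(c). Let $\delta+1/r<\kappa<1/p$ and $\nu>0$. By Lemma \ref{lem:Y}(i) and Proposition \ref{prop:index}(ii), for all $x\in X$ and $f\in L^r(I,X)$,
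\begin{equation}\label{chain}
\Sa(\nu)x+(Gf)(\nu)\in Y_{1/r}\subset\W_\nu\V_\kappa(\nu)\subset\Rc_p(\nu).
\end{equation}
This is $(\mathbf U_{r,p})$.

\textbf{\textit{Step-(iii):}} (c)$\implies$(d). Proposition \ref{prop:index}(iv) gives the first assertion of (d), and also $(\mathbf U_{r,p})$ in every time $\nu$. Hence every terminal state of \eqref{inc} lies in $\Rc_p$. By Lemma \ref{lem:open}, condition \eqref{K} holds when $\mathcal K$ is a sufficiently large closed ball of $L^p(I,U)$ centred at $0$. Theorem \ref{thm:exist} then shows that each $\W_\nu v_1\in\Rc_p$ is a terminal state.

\textbf{\textit{Step-(iv):}} (d)$\implies$(e)$\implies$(c). The first implication is immediate. For the second, take $F(t,y)=\{f(t)\}$ with $f\in L^r(I,X)$, and $g(q)=\{0\}$. This pair is $r$-admissible and sublinear. The assertion for unbounded $\A$ now follows from Proposition \ref{prop:index}(iii).

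\textbf{\textit{Step-(v): the pointwise bound.}} By \eqref{chain} and Lemma \ref{lem:open}, condition \eqref{K} holds for
\[
\mathcal K=\{v\in L^p(I,U):\norm{v(t)}\le Ct^{-\kappa}\text{ a.e.}\}
\]
if $C$ is large. This set is closed, bounded and convex, and contains $0$. Write the target as $\W_\nu v_1$ with $v_1\in\V_\kappa(\nu)$, and apply Theorem \ref{thm:exist}.
\end{proof}

\begin{remark}
On the critical line $1/p=\delta+1/r$ both outcomes occur, and one has to test (c). If $U=X$ and $\B=\Id$, then $(\mathbf U_{p,p})$ holds trivially and $\delta=0$. For the systems of the next section, (c) fails on the critical line.
\end{remark}

\section{Application}

Let $0<\beta<1$. We consider a subdiffusion equation on $(0,\pi)$ with a relay feedback, a multipoint initial condition and a smoothing actuator:
\begin{equation}\label{app}
\begin{cases}
{}^{C}D^\alpha_tz\in\Delta z+b(t,\cdot)\,\mathrm{Sgn}\Big(\displaystyle\int_0^\pi\Theta(\tau)z(t,\tau)\,d\tau\Big)+(-\Delta)^{-\beta}u,\\[2mm]
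z(t,0)=z(t,\pi)=0,\qquad z(0,\cdot)=x_0+\sum_{i=1}^ka_i\,z(t_i,\cdot).
\end{cases}
\end{equation}
Here $X=U=L^2(0,\pi)$ is real, $\Theta\in X$, $b\in L^r(I,X)$, $t_i\in I$ and $a_i\in\mathbb R$. The map $\mathrm{Sgn}$ is the sign function with $\mathrm{Sgn}(0)=[-1,1]$. Put
\[
F(t,y)=b(t,\cdot)\,\mathrm{Sgn}\langle\Theta,y\rangle,\qquad g(q)=\Big\{\sum_ia_iq(t_i)\Big\}.
\]
The graph of $\mathrm{Sgn}$ is closed, and bounded linear maps are weakly continuous. Hence $(F,g)$ is $r$-admissible, with $\eta_N(t)=\norm{b(t,\cdot)}$ and $\Lambda(F,g)\le\sum_i\abs{a_i}$.

In the sine basis, the linear part of \eqref{app} is the case $d=2$ of
\begin{equation}\label{diag}
X=U=\ell^d\quad(1<d<\infty),\qquad \A e_n=-n^2e_n,\qquad \B e_n=n^{-2\beta}e_n .
\end{equation}

\begin{proposition}\label{prop:example}
For the system \eqref{diag} put $p_0=1/(\alpha\beta)$. Let $\nu>0$ and $p,r\in(1/\alpha,\infty)$.
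\begin{itemize}
\item[(i)] System \eqref{lin} is $L^{p}$-partially null controllable in time $\nu$ if $p<p_0$, and also if $p=p_0\ge d$.
\item[(ii)] Statements \textup{(c)--(e)} of Theorem \ref{thm:main} hold if and only if $1/p>1/p_0+1/r$. In particular, $\delta=\alpha\beta$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\sigma_n=n^{2/\alpha}$, $I_n=(\nu/(2\sigma_n),\nu/\sigma_n)$ and $K(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$. It is well known that $0<K(t)\le C\min\{t^{\alpha-1},t^{-1}\}$ (see \cite[Section 2]{CEM}). We have
\[
\Pa(t)e_n=n^{-2}\sigma_nK(\sigma_nt)e_n,\qquad \B e_n=\sigma_n^{-1/p_0}e_n .
\]

(i) Let $x=(x_n)\in D$ and $c=\int_{\nu/2}^\nu K(t)\,dt$. Define
\[
v(t)=c^{-1}\sum_n\sigma_n^{1/p_0}n^2x_n\mathbf 1_{I_n}(t)e_n,\qquad \omega(t)=\sum_n\abs{n^2x_n}^d\mathbf 1_{I_n}(t).
\]
Then $\norm{v(t)}\le Ct^{-1/p_0}\omega(t)^{1/d}$. The function $\omega$ is bounded, and $\int_0^\nu\omega(t)\,dt/t=\norm{\A x}^d\log2$. So $v\in L^p$ in both cases. Comparing coordinates gives $\W_\nu v=x$. Since $\Sa(\nu)X\subset D$, (i) follows.

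(ii) By (i), $\delta\le1/p_0$, so the condition is sufficient by Theorem \ref{thm:main}. Suppose now that $(\mathbf U_{r,p})$ holds, and hence holds in time $\nu$, with $1/p\le1/p_0+1/r$. Decreasing $p$ if necessary, we may also assume $1/p>1/r$. By Lemma \ref{lem:open} and duality,
\begin{equation}\label{dual}
\norm{\Pa(\cdot)^*y}_{L^{r'}(I,X^*)}\le C\norm{\B^*\Pa(\cdot)^*y}_{L^{p'}(I,U^*)},\qquad y\in X^*.
\end{equation}
Take $y=\sum_{n\in Z}n^2\sigma_n^{-1/r}e_n$ with $Z=\{2,4,\dots,2^N\}$. For $n\in Z$, the $n$th coordinate of $\Pa(t)^*y$ is $\sigma_n^{1/r'}K(\sigma_nt)$. The intervals $I_n$, $n\in Z$, are disjoint. So the left side of \eqref{dual} is at least $c_1N^{1/r'}$, with $c_1>0$ independent of $N$.

Since $1/r'-1/p_0\le1/p'$, we have
\[
\norm{\B^*\Pa(t)^*y}\le t^{-1/p'}\Phi(t),\qquad \Phi(t)=\sum_{n\in Z}(\sigma_nt)^{1/p'}K(\sigma_nt).
\]
Now $t^{1/p'}K(t)\le C\min\{t^{\alpha-1/p},t^{-1/p}\}$, and the numbers $\sigma_n$, $n\in Z$, form a geometric progression. Hence $\Phi\le C$ and $\int_0^\infty\Phi(t)\,dt/t\le CN$. The right side of \eqref{dual} is therefore at most $CN^{1/p'}$. As $1/r'>1/p'$, this is a contradiction for large $N$.

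Finally, if $\delta<1/p_0$, then (b) would hold with $p=p_0$ and large $r$, contrary to what was just proved.
\end{proof}

Given $p_0\in(1/\alpha,\infty)$, choose $\beta=1/(\alpha p_0)$ and $d=\min\{2,p_0\}$. The resulting system is $L^{p_0}$-partially null controllable in every time, and (e) fails whenever \eqref{range} fails. This is the sharpness announced in the Introduction.

We return to \eqref{app}. If $\alpha\beta+1/r<1/p<\alpha$ and $\sum_i\abs{a_i}$ is small enough, depending on $\nu$, then every state in $H^2(0,\pi)\cap H^1_0(0,\pi)$ is reached in time $\nu$ with an $L^p$ control. For instance, let $\alpha=3/4$, $\beta=1/3$ and $b\in L^\infty(I,X)$. Then every $p\in(4/3,4)$ is allowed. Theorem \ref{thm:KDP} gives nothing here: since $\alpha\beta+1/2=\alpha$, its hypothesis $(\mathbf U_{2,p})$ fails for every $p>1/\alpha$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:range}]
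We may assume $X\ne\{0\}$. Let $\mathcal N$ be nonresonant. Let $\mathfrak A\subset\Lc(X)$ be the commutative unital Banach algebra generated by all resolvents of $\A$. Fix $\mu_0$ in the resolvent set. By \eqref{contour},
\[
M_\nu:=(\mu_0-\A)\Sa(\nu)=\frac1{2\pi i}\int_{\mathcal C}e^{s\nu}s^{\alpha-1}\big[\Id+(\mu_0-s^\alpha)R(s^\alpha)\big]ds\in\mathfrak A .
\]
Let $\chi$ be a character of $\mathfrak A$ and put $\chi_0=\chi(R(\mu_0))$. The resolvent identity gives
\[
\chi(R(\mu))\big(1+(\mu-\mu_0)\chi_0\big)=\chi_0
\]
for all $\mu$ in the resolvent set.

If $\chi_0=0$, then $\chi$ annihilates every resolvent. Hankel's formula then gives $\chi(M_\nu)=\nu^{-\alpha}/\Gamma(1-\alpha)\ne0$ for every $\nu$.

If $\chi_0\ne0$, put $z=\mu_0-1/\chi_0$. Then $(\mu-z)\chi(R(\mu))=1$ on the resolvent set, so $z$ belongs to the spectrum. In particular, $s^\alpha\neq z$ on $\Sigma$. Enlarging the arc of $\mathcal C$ and expanding in powers of $z$, we obtain
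\[
\chi(M_\nu)=\frac{\mu_0-z}{2\pi i}\int_{\mathcal C}\frac{e^{s\nu}s^{\alpha-1}}{s^\alpha-z}\,ds=(\mu_0-z)E_\alpha(\nu^\alpha z).
\]
This is nonzero for some $\nu\in\mathcal N$.

Thus no maximal ideal of $\mathfrak A$ contains all the $M_\nu$ with $\nu\in\mathcal N$. Hence $\Id=\sum_{i=1}^kM_{\nu_i}L_i$ for some $\nu_i\in\mathcal N$ and $L_i\in\mathfrak A$. It follows that $R(\mu_0)=\sum_i\Sa(\nu_i)L_i$, so $D\subset\sum_i\Sa(\nu_i)X$. The reverse inclusion follows from \eqref{contour}.
\end{proof}

\begin{example}[Nonresonance cannot be omitted]
The function $E_\alpha$ has a complex zero $z$. Otherwise, being entire of finite order, it would be the exponential of a polynomial, which is incompatible with $E_\alpha(-x)\sim1/(\Gamma(1-\alpha)x)$ as $x\to\infty$. Take $X=U=\mathbb C$, $\A=z$ and $\B=0$. Then $\Sa(1)=0$, so \eqref{lin} is $L^\infty$-partially null controllable in time $1$. But $\Rc_p(\nu)=\{0\}$, so (c)--(e) fail for all $p$ and $r$.
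\end{example}

\begin{example}[The order must be less than one]\label{ex:heat}
The Dirichlet heat equation $q_t=q_{xx}+\mathbf 1_Ou$ on $(0,\pi)$, with $O=(0,1)$, is null controllable in every time with $L^2$ controls \cite{LR}. Add a time-independent source $f\in L^2(0,\pi)$ that is not smooth on $(2,3)$, and let $q(0)=0$. Then $q(\nu)=\A^{-1}(T(\nu)f-f)+y$, where $y$ is the contribution of the control. By interior parabolic regularity, $y$ is smooth on $(2,3)$. If $q(\nu)=0$, then $f=T(\nu)f+y_{xx}$ would be smooth there. So no control in any $L^p$ steers this system to zero.
\end{example}

\begin{example}[Condition \eqref{printed} is not enough]\label{ex:growth}
Take $\alpha=3/5$, $\nu=1$, $X=\mathbb R^2$, $U=\mathbb R$, $\A(y,z)=(z,-y)$ and $\B u=(0,u)$. The Kalman rank condition holds, so $\Rc_p(1)=X$ (see \cite{MA}) and $(\mathbf U_{2,p})$ holds. Let
\[
F(t,(y,z))=\big\{(\min\{\abs{y}^{18},t^{-9/10}\},0)\big\},\qquad g(q)=\big\{(\norm{q}_{L^{10}}^{1/2},0)\big\}.
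\]
The bounded functions $\eta_N(t)=\min\{N^{18},t^{-9/10}\}$ satisfy \eqref{printed}. We have $g_N\le N^{1/2}$, and (g2) holds by dominated convergence.

Let $x_0=(n_0,0)$ with $n_0>0$, and suppose that $q=(y,z)$ is a mild solution for some control. Put $n=y(0)$. Then $n\ge n_0$ and $\norm{q}_{L^{10}}\le n^2$. Moreover,
\[
y(t)=n+\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}\Big(z(\tau)+\min\{\abs{y(\tau)}^{18},\tau^{-9/10}\}\Big)d\tau .
\]
By H\"older's inequality, the contribution of $z$ has modulus at most $Cn^2t^{1/2}$. If $n_0$ is large, this is at most $n/2$ for $t\le(n/2)^{-20}$. For such $t$ we get $y(t)\ge n/2$, so the minimum is at least $(n/2)^{18}$, and then $y(t)\ge c\,n^{18}t^{3/5}$. Hence $n^2\ge\norm{y}_{L^{10}}\ge c_1n^4$, with absolute constants $c,c_1>0$. This is impossible for large $n_0$. For such $x_0$, no control admits a mild solution.
\end{example}

\end{document}
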